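\documentclass[11pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algo}{Algorithm}
\newcommand{\E}{\mathbb E}
\newcommand{\Rp}{\mathbb R_+}
\newcommand{\OPT}{\operatorname{OPT}}

\begin{document}
\title{Planning in Stages: An Approximation Scheme for\\ Bayesian Bandits with Arbitrary Delays}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider finite-horizon Bayesian bandits with independent arms, per-arm caps and known arm-dependent delays. Published constant-factor guarantees require delays of at most about $T/\log T$ over $T$ steps. For general caps they stop at the factor $2$ of a linear programming relaxation.

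We give an approximation scheme with no restriction on the delays. For Bernoulli rewards, or any fixed finite reward alphabet, a polynomial-time policy earns a $1-\varepsilon$ fraction of the Bayes-optimal $T$-step reward within $(1+\varepsilon)T$ steps. The slack can be moved from the horizon to the benchmark's delays. With no slack in either, a polynomial-time policy is within $\varepsilon T$ of the optimum.

The proof shows that the arms need to be coordinated only a bounded number of times, although each arm may pass through unboundedly many rounds of feedback. At those times the joint value is close to a fixed function of a sum of single-arm vectors of bounded dimension.
\end{abstract}

\section{Introduction}
We show how to plan almost optimally in a Bayesian bandit whose observations arrive late. A learner has $T$ steps and $n$ independent arms with known priors. A play earns its outcome at once, but arm $i$ reports that outcome only $\delta_i$ steps later. Sequential decisions with late observations were studied by Anderson \cite{And}, and Eick \cite{Eick} showed that an optimal policy may leave an arm and come back to it. Guha \cite{Guha} calls the resulting structure \emph{planned restlessness} and proposes it as a tractable form of restless bandit.

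The known guarantees round a linear program (LP) in which the arms share time only in expectation. Guha, Munagala and P\'al \cite{GMP} and Guha and Munagala \cite{GM} obtain a constant factor when the largest delay $\delta$ is at most $T/(48\log T)$. A footnote in \cite{GMP} announces an extension to $O(T/\log\log T)$ without proof. Guha \cite{Guha} obtains the factor $2+o(1)$ when $\delta\log\delta=o(T)$, and smaller factors for small caps. Two limits remain. The delays must be short enough for each arm to imitate an undelayed policy. For general caps the LP has gap $2$, so better rounding cannot certify more. These results leave open how well one can plan when delay limits what can be learned, or when the arms compete for a few long runs of plays.

\paragraph{The challenge of coordination.}
An optimal policy can react to every report of every arm. Some reactions are essential: finding one good arm may end the search among all the others. It is tempting to cut time into a few batches and react between them. This can fail, because an arm with delay $o(T)$ may need unboundedly many rounds of its own feedback.

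We therefore limit only the communication \emph{between} arms. Time is cut into a bounded number of stages. Within a stage each arm follows its own adaptive policy, and at a boundary the planner sees everything. Arms with long delays learn nothing new within a stage. An arm with a short delay is measured accurately as soon as it becomes individually significant. The remaining arms are individually negligible, and we prove that coordinating them achieves nothing that independent policies cannot match.

\paragraph{Contributions.}
\begin{itemize}
\item \emph{An approximation scheme for all delays.} Theorem~\ref{thm:main} gives the factor $1-\varepsilon$ with a slack of $1+\varepsilon$ in the horizon or in the delays. It gives an additive loss $\varepsilon T$ with no slack. Priors, caps and delays may all differ across arms.
\item \emph{Additive summaries of the continuation.} With boundedly many stages, the joint value is close to a function of a bounded number of sums over arms. These sums can be computed in polynomial time (Section~\ref{sec:plan}).
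\item \emph{Bounded coordination.} A stage plan can be executed under the physical delays (Section~\ref{sec:exec}). It competes with a policy that coordinates at every step (Section~\ref{sec:compare}).
\item \emph{Meta-bandits.} For stationary priors and nonbinding budgets, the algorithm's loss per episode tends to at most $\varepsilon T$ (Corollary~\ref{cor:meta}).
\end{itemize}
We do not prove a factor $1-\varepsilon$ with neither slack when the optimum is $o(T)$. The running time is polynomial for fixed $\varepsilon$, but its dependence on $\varepsilon$ is far too large for practical use.

Section~\ref{sec:model} gives the model and the theorem, which Sections~\ref{sec:plan}--\ref{sec:compare} prove. The appendices prove two lemmas on sums of vectors and the exchange between the two slacks.

\subsection{Other related work}
\paragraph{Stochastic approximation schemes.}
Block-adaptive policies give schemes for stochastic knapsack with $1+\varepsilon$ extra capacity \cite{BGK,LY}, and for dynamic programs whose items are each used once \cite{FLX}. Our stages and our rounded dynamic program follow these ideas. Our arms are reused and keep changing while idle, so their states must also be summarized. Approximating an objective by a sum of exponentials is a device of Li and Deshpande \cite{LD}.

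\paragraph{Relaxations and execution.}
Time-indexed LPs give constant factors for undelayed Markovian bandits \cite{GKMR,Ma}. Fluid policies are asymptotically optimal for many arms and a fixed number of periods \cite{ZF}, where no single arm takes a constant share of the resource. We take projection, truncation and playing ahead from \cite{GMP,GM}, geometrically growing blocks from \cite{Guha}, and random initial shifts from packet routing \cite{LMR}.

\section{Model and a relaxation}\label{sec:model}
\subsection{Model}
Arm $i$ has a quality $\theta_i$, drawn from a known prior independently of the other arms. Given $\theta_i$, its \emph{tape} of outcomes is i.i.d.\ on a finite subset of $[0,1]$, with mean $\mu_i$. It may be played at most $L_i\le T$ times. A play at step $t$ is reported before the decision at step $t+\delta_i$, where $\delta_i\ge1$.

As in \cite{GM}, the input lists each arm's posterior graph. A node is a sufficient statistic of the outcomes seen, and an edge carries an outcome and its predictive probability. Polynomial time means polynomial in $n$, $T$ and the size of these graphs, with arithmetic at unit cost. For a fixed alphabet the nodes are histograms, so the graphs have polynomial size.

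A policy is \emph{admissible} if it makes at most one play per step, respects the caps and uses only reported outcomes. Write $\OPT(T,\delta)$ for the best expected reward in $T$ steps. If a policy plays arm $i$ a total of $N_i$ times, its expected reward is $\E\sum_i\mu_iN_i$. To \emph{simulate} the rest of a tape is to draw its entries from the predictive law instead of playing. This preserves the joint law of all entries seen.

\begin{theorem}[Approximation under arbitrary delays]\label{thm:main}
Fix $\varepsilon,c>0$. There are admissible policies, computable and executable in polynomial time, with the following guarantees for all priors, caps and delays.
\begin{enumerate}
\item[(i)] If every nonzero outcome is at least $c$, a policy earns at least $(1-\varepsilon)\OPT(T,\delta)$ within $(1+\varepsilon)T$ steps.
\item[(ii)] Under the same condition, a policy earns at least $(1-\varepsilon)\OPT(T,\delta^+)$ within $T$ steps, where $\delta_i^+=1+\lceil(1+\varepsilon)(\delta_i-1)\rceil$.
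\item[(iii)] For arbitrary outcomes, (i) and (ii) hold up to an additive constant that depends only on $\varepsilon$. Moreover, a policy earns at least $\OPT(T,\delta)-\varepsilon T$ within $T$ steps.
\end{enumerate}
\end{theorem}

Part (iii) gives a factor $1-\varepsilon$ without slack whenever the optimal reward per step is bounded below, for example in the presence of a safe arm of fixed positive reward.

For the proof of (i) we assume $\varepsilon\le1/7$, allow $(1+7\varepsilon)T$ steps and rescale at the end. We may assume $\delta_i\le2T$. We may also assume that $T$ exceeds any constant, since for bounded $T$ exact dynamic programming over histories takes polynomial time.

\subsection{Local and joint policies}
Put $H=\lfloor(1+\varepsilon)T\rfloor$ and give each arm its own clock in $\{0,\ldots,H\}$. A \emph{local policy} may advance the clock, make any number of plays at the current time within the cap, or \emph{read} the next outcome if its play is at least $\delta_i$ old. In a local state $u$, let $r(u)$ be the posterior mean given the outcomes read, and $L(u)$ the unplayed part of the cap.

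A \emph{move} is a local policy run until a stopping time. A \emph{joint policy} interleaves moves of different arms adaptively and may randomize. It sees everything read and need not keep the clocks together. Every admissible $T$-step policy is a joint policy.

\begin{lemma}[A scale for the reward]\label{lem:scale}
One can compute a number $\Lambda$ in polynomial time such that:
\textup{(i)} for $a\ge1$, a joint policy with at most $aT$ expected plays earns at most $a\Lambda$;
\textup{(ii)} a polynomial-time admissible policy earns at least $\varepsilon^2\Lambda/16$ within $(1+7\varepsilon)T$ steps.
\end{lemma}
\begin{proof}
Consider local policies whose clock runs to $(1+5\varepsilon)T$ and which play only at multiples of $\lceil\varepsilon\delta_i\rceil$. At most $1/\varepsilon+1$ such times are less than $\delta_i$ old, so there are polynomially many local states. Let $\Lambda$ be the largest total reward of such policies with at most $T$ expected plays in total. This is an LP in their state--action probabilities.

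For (i), project the joint policy onto each arm, treating the other arms as private randomness. Move a play at time $t$ to the first permitted time not before $\lfloor(1+\varepsilon)t\rfloor$. The rounding is at most $\lfloor\varepsilon\delta_i\rfloor$, so gaps of at least $\delta_i$ remain at least $\delta_i$. Keep each arm with probability $1/a$.

For (ii), keep each optimal local policy independently with probability $\varepsilon/4$, and stop it after $\lceil\varepsilon T/2\rceil$ plays. A kept arm retains at least a fraction $\varepsilon/2$ of its plays on every path. Go through the clock times in order, making the plays of each time and then waiting one step. This respects the delays. Independently of arm $i$, the others make at most $\varepsilon T/2$ plays with probability at least $1/2$, and then arm $i$ finishes in time.
\end{proof}

In particular $\OPT(T,\delta)\le\Lambda$. We assume $\Lambda>0$.

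\subsection{Rare large rewards}
Most of the reward may come from very unlikely discoveries. We pay for these in expectation, before they occur. Fix an integer $M\ge100/\varepsilon$ and put $\alpha=1/M$. Below, $O(\cdot)$ hides absolute constants.

\begin{definition}[Gain and credit]
A state $u$ is a \emph{jackpot} if $r(u)L(u)>M\Lambda$. From now on an arm ends at its first jackpot. If this occurs at time $t$, the arm receives $\min\{L(u),H-t\}$ free \emph{bonus plays}. Its \emph{gain} $G_i$ is $\mu_i$ times its number of plays and bonus plays. The \emph{credit} of a move is the conditional expectation, at its start, of the gain that it adds.
\end{definition}

No initial state is a jackpot, by Lemma~\ref{lem:scale}(i). Let $W$ be the total credit and let $I_i$ indicate a jackpot of arm $i$. Then $\E W=\E\sum_iG_i$.

We use the following bound of Khas'minskii \cite{Kha}. Suppose that $Y$ is a sum of nonnegative payments $y_t$, each known at the start of its move, and that the expected remaining sum is always at most $p$. Then
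\begin{equation}\label{eq:moment}
\E Y^k\le k!\,p^{k-1}\E Y .
\end{equation}
To see this, bound $Y^k$ by $k!\sum_{t_1\le\cdots\le t_k}y_{t_1}\cdots y_{t_k}$ and sum out the last index repeatedly.

\begin{lemma}[Moments of the credit]\label{lem:credit}
A joint policy with at most $3T$ plays on every path satisfies
\[
\E W\le4\Lambda,\qquad \E\sum_iI_i\le4\alpha,\qquad
\E\sum_{i\ne j}G_iI_j\le64\alpha\Lambda,\qquad
\E\min\{W,M^2\Lambda\}\ge\E W-3\alpha\Lambda .
\]
\end{lemma}
\begin{proof}
Put $q=\E\sum_iI_i$. Playing every jackpot to its cap uses at most $(3+q)T$ expected plays and earns at least $\max\{qM\Lambda,\E W\}$. Lemma~\ref{lem:scale}(i) gives the first two bounds.

Let $X_i,Y_i\ge0$ depend only on arm $i$, and suppose that $\E\sum_iX_i\le x$ and $\E\sum_iY_i\le y$ for all policies in the lemma. Fix a set $S$ of arms. Consider the best conditional expectation of $\sum_{i\in S}X_i$ attainable by moving only arms of $S$, with at most $3T$ plays of these arms in all. Define the same quantity for $Y$ and the complement of $S$. A move changes only one of the two and does not raise it in expectation, so their product is a supermartingale. The arms are independent given the history. Hence $\E[\sum_{i\in S}X_i\sum_{j\notin S}Y_j]\le xy$. Averaging over a uniform $S$ gives $\E\sum_{i\ne j}X_iY_j\le4xy$, which proves the third bound.

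An arm's expected remaining credit is at most $r(u)L(u)\le M\Lambda$. Applying \eqref{eq:moment} to each arm gives $\E W^2\le(8M+64)\Lambda^2\le9M\Lambda^2$. Now use $(W-z)^+\le W^2/(4z)$.
\end{proof}

\section{Planning in stages}\label{sec:plan}
\subsection{Scales}
Given $0<\gamma\le\alpha$ and an integer $B_0\ge0$, define the \emph{levels} $\rho_j=(1+\alpha)^j\alpha\Lambda/T$ for $0\le j\le J$. Here $J$ is the least index with $\rho_J\ge2M\Lambda/(\gamma T)$. Put
\[
B=B_0+(J+1)\lceil2/\gamma\rceil,\quad \sigma=\frac{\alpha\gamma}B,\quad
K=\Bigl\lceil\frac{1+18\alpha}\sigma\Bigr\rceil+B+2,\quad
\beta=\frac{\alpha^3\sigma}4,\quad \xi=\frac{\alpha^3}K .
\]
Next choose $p$, then $1/R$ with $R$ an integer, and then $\gamma'<\gamma$, each small enough in terms of the preceding constants. None of these constants depends on the instance. Put
\[
b=\lfloor\alpha^2\sigma T\rfloor,\quad \ell=b/\alpha^2,\quad
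\ell_0=\lfloor(1-15\alpha)\ell\rfloor,\quad
m=\lfloor\sqrt{\gamma'}\,T\rfloor,\quad m'=\lceil\gamma'T\rceil .
\]
For large $T$,
\begin{equation}\label{eq:time}
(K-B-2)\ell_0\ge T,\qquad (K+1)\ell\le H .
\end{equation}

Starting from $\gamma=\alpha$ and $B_0=0$, iterate the map $\gamma\mapsto\gamma'$ to get $M$ disjoint intervals $(\gamma',\gamma]$. Let $\Lambda_0$ be the largest of the resulting numbers $16/(\alpha^2\gamma'^3)$. Call the instance \emph{dense} if $\Lambda>\Lambda_0$ and \emph{sparse} otherwise. For sparse instances, rebuild the $M$ intervals with $B_0=\lceil4\Lambda_0M^3/c\rceil$. Only the sparse case uses $c$.

For one of the intervals, the arms with $\delta_i/T$ or $L_i/T$ in that interval earn at most $2\alpha\Lambda$ under an optimal policy. Delete these arms. They can be simulated, so the optimum falls by at most $2\alpha\Lambda$. The algorithm will try every interval. A remaining arm is \emph{slow} if $\delta_i>\gamma T$ and \emph{fast} if $\delta_i\le\gamma'T$. It is \emph{long} if $L_i>\gamma T$; otherwise $L_i\le m'$.

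\subsection{The stage problem}
There are $K$ stages of $\ell$ steps, each made of $M^2$ windows of $b$ steps. At the start of a stage the planner sees all states and chooses an \emph{action} for each arm that has not ended. The arms then carry out their actions independently.

\paragraph{Bulk arms.}
Slow arms are bulk arms, and in a sparse instance so are fast arms. An action is a deterministic number of plays. A slow arm reads the outcomes of stage $k$ at the end of stage $k+\lceil\delta_i/\ell\rceil$. A fast arm reads them at the end of stage $k$.

\paragraph{Open arms.}
In a dense instance each fast arm starts \emph{open}, with a \emph{bar} equal to $\rho_0$. An action may raise the bar to a higher level and then runs a randomized local policy for the stage. Plays occur only at multiples of $\lceil\alpha\delta_i\rceil$, and not in the last $3\alpha\ell$ steps of the stage. They come in \emph{blocks}, and several blocks may share a time. A block takes the play count from $0$ to $1$, or from $q\ge1$ to $\min\{L_i,\lceil(1+\beta)q\rceil\}$, and may not take it beyond $m$.

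At a permitted time the policy may also \emph{close} the arm. It plays a last block of $\min\{m',L(u)\}$ plays and reads all outcomes at the end of the stage. For a long arm, toss a coin of bias $y$ for each outcome $y$ of this block, and let $\hat\mu_i$ be the fraction of heads. The arm's \emph{level} is the least $\rho_j\ge\min\{\hat\mu_i,\rho_J\}$. If it exceeds the bar and no jackpot occurred, the arm is \emph{admitted}. It then becomes a bulk arm whose further outcomes are never read. Every other closed arm ends.

A long arm that closes without a jackpot has at least $\gamma T/2$ plays left. Its posterior mean is therefore at most $\rho_J$.

\paragraph{Loads.}
For a profile $a$ of actions, let $w(a)$ be its expected gain divided by $\Lambda$. Its \emph{loads} are the expected number of open-arm plays in each window, divided by $b$, and the expected number of all plays, divided by $\ell$. Let $\chi(a)$ equal $1$ when the largest load is at most $1-7\alpha$, equal $0$ when it is at least $1-6\alpha$, and be linear in between.

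The \emph{weight} $\iota(u)$ of a local state is the maximum, over the arm's permitted behavior through stage $K$, of
\[
\E[\text{future plays}]/T+\E[\text{future gain}]/\Lambda+\Pr(\text{future admission}).
\]
Playing a block, waiting and raising the bar cannot increase it.

\subsection{The continuation}
Write $|x|$ for the $\ell_1$ norm and $x\wedge Z$ for coordinatewise truncation at $Z$. The next lemma shows that optimizing a function of a sum gives, approximately, another function of a sum.

\begin{lemma}[Summaries of menus, proved in Appendix~\ref{app:sums}]\label{lem:menu}
Let $G$ be continuous on the compact space $[0,\infty]^d$ and let $\eta>0$. There are constants $d',C$, a continuous function $F$ on $[0,\infty]^{d'}$, and a polynomial-time map $\phi$ from nonempty finite subsets of $\Rp^d$ to $\Rp^{d'}$, such that $|\phi(A)|\le C\max_{x\in A}|x|$ and
\[
\Bigl|\max_{x_i\in A_i}G\Bigl(\sum_ix_i\Bigr)-F\Bigl(\sum_i\phi(A_i)\Bigr)\Bigr|\le\eta
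\qquad\text{for all $n$ and }A_1,\ldots,A_n .
\]
\end{lemma}

Let $s=(s_i)_i$ be the states at the start of stage $k$ and $s'$ those at its end. Given a function $U_{k+1}$, put
\[
Q_k(s,a)=\chi(a)\min\{M^2,\ w(a)+\E\,U_{k+1}(s')\}.
\]

\begin{proposition}[Additive continuation]\label{prop:value}
There are functions $U_k(s)=F_k(\sum_i\phi_k(s_i))\in[0,M^2]$, with $U_{K+1}=0$, such that:
\begin{enumerate}
\item[(i)] $|U_k(s)-\sup_aQ_k(s,a)|\le\xi$. In polynomial time one can evaluate $U_k(s)$ to within $\xi$ and find $a$ with $Q_k(s,a)\ge U_k(s)-2\xi$.
\item[(ii)] $U_k(s)$ is within $\xi/4$ of a finite sum $\sum_\nu c_\nu\prod_if_\nu(s_i)$, where $0<f_\nu\le1$ and $1-f_\nu(s_i)\le C\iota(s_i)$.
\end{enumerate}
The functions $F_k$, the coefficients $c_\nu$ and the constant $C$ depend only on $\alpha,\sigma,K$. In particular they do not depend on $p,R,\gamma'$.
\end{proposition}
\begin{proof}
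We go backward in $k$, maintaining that $F_k$ is continuous on a power of $[0,\infty]$ and that $|\phi_k|$ is at most a constant times $\iota$. By the Weierstrass theorem, $F_k(x)$ is within $\xi/4$ of a polynomial $\sum_\nu c_\nu e^{-\langle\nu,x\rangle}$, where the $\nu$ are nonnegative integer vectors. This gives (ii) with $f_\nu=e^{-\langle\nu,\phi_k\rangle}$.

Suppose that stage $k+1$ is done. Describe an action of arm $i$ by its contributions to the loads and to $w$, and by the numbers $\E f_\nu(s_i')$. This is a bounded vector of constant dimension. By independence, $Q_k$ is within $\xi/4$ of
\begin{equation}\label{eq:product}
\chi(a)\min\Bigl\{M^2,\ w(a)+\sum_\nu c_\nu\prod_i\E f_\nu(s_i')\Bigr\}.
\end{equation}
This expression is Lipschitz in each arm's vector, with a constant independent of $n$. Take a grid whose mesh is a small constant over $n$. For each arm and state, keep one action from each cell that contains one. Restricting to these \emph{menus} loses at most $\xi/4$.

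The menus can be found in polynomial time. An open arm has at most $M+1$ pending play times and a bulk arm at most $K$, so there are polynomially many states. A bulk arm has at most $T+1$ actions. For an open arm the vector is linear in the state--action probabilities, so one LP tests each cell.

Replace $\E f_\nu$ by $\psi_\nu=-\log\E f_\nu$. Then \eqref{eq:product} is a fixed function of the sum of the arms' vectors, continuous on a power of $[0,\infty]$. Lemma~\ref{lem:menu} with $\eta=\xi/4$ supplies $\phi_k$ and $F_k$, which we clip to $[0,M^2]$. Jensen's inequality gives $\psi_\nu\le\langle\nu,\E\phi_{k+1}(s_i')\rangle$. Thus every menu vector, and hence $\phi_k(s_i)$, has norm at most a constant times $\iota(s_i)$.

To maximize \eqref{eq:product}, add the arms one at a time. Keep one partial profile for each grid cell of the partial sums and products. Rounding errors add, and there are polynomially many cells. The finitely many coefficients $c_\nu$ can be taken rational and built into the algorithm.
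\end{proof}

\section{From the plan to a policy}\label{sec:exec}
Open arms request simultaneous plays, and a late block delays all later blocks of its arm. Random shifts spread the requests. Allowances that grow with the play count keep the accumulated lateness small.

\begin{lemma}[Executing a stage]\label{lem:stage}
Suppose that $\chi(a)>0$. There is an admissible randomized scheduler with the following property. Conditional on any one arm's quality, tape and coins, with probability at least $1-\xi$ it makes all plays of $a$ within the stage and has every report by the time it is needed.
\end{lemma}
\begin{proof}
Fix the tapes and coins, and hence the blocks requested and their nominal times. Bulk counts are deterministic, and the open arms independently make at most $2m$ plays each. If $\gamma'$ is small, Chebyshev's inequality shows that all realized loads are at most $1-5\alpha$ with probability at least $1-\xi/2$. This remains true given one arm. Assume that it holds.

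Give arm $i$ an independent uniform shift $v_i\in\{0,\ldots,Mb-1\}$. A block that brings the play count to $q$ has \emph{allowance} $\lceil\sqrt{qT}\rceil$. If its nominal time is $t$, release it at $t+v_i+\Delta$, where $\Delta$ is the total allowance of the arm's earlier blocks in this stage. Its deadline is its release time plus its allowance. The counts grow geometrically, so an arm's allowances sum to $O(\sqrt{mT}/\beta)\le b$. Play the released block with the earliest deadline, and use free steps for bulk plays.

While deadlines are met, a block starts no sooner after an earlier block of its arm than it nominally does. The reports that determine it have therefore arrived. The last $3\alpha\ell$ steps absorb the shift, the allowances and the fast delays. Bulk plays finish within the stage because there are at most $(1-5\alpha)\ell$ plays in all. In a sparse instance there are no blocks, so fast bulk arms also report in time.

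By Horn's criterion \cite{Horn}, a deadline is missed only if, for some interval $I$, the blocks released and due within $I$ have total size above $|I|$. A block released at a given step has its nominal time in one of $M+2$ windows. The expected size released at that step is thus at most
\[
(M+2)(1-5\alpha)b/(Mb)\le1-3\alpha .
\]
Suppose that $\lambda/2<|I|\le\lambda$, where $\lambda$ is a power of two. Round the ends of $I$ outward to obtain one of $O(T/(\alpha^2\lambda))$ intervals, of length at most $(1+\alpha)|I|$. Only blocks with allowance at most $\lambda$ count, and those of one arm have total size at most $\min\{\lambda^2/T,2m\}$. Put $z=\max\{T/\lambda,\lambda/(2m)\}\ge\sqrt{T/(2m)}$. By Bernstein's inequality, some such $I$ is overloaded with probability $O(z\alpha^{-2})e^{-\Omega(\alpha^2z)}$. Each dyadic range of $z$ arises from at most two values of $\lambda$. The sum over $\lambda$ is below $\xi/2$ when $\gamma'$ is small.
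\end{proof}

\begin{algo}[The stage policy]\label{alg:stage}
At the start of stage $k$, compute the profile $a$ of Proposition~\ref{prop:value}(i). Stop if $\chi(a)=0$. Otherwise execute it by Lemma~\ref{lem:stage}, and stop if this fails. If the stage produced a jackpot, play one jackpot arm until its cap or until step $H+\ell$, and stop.
\end{algo}

Write $U_1$ for the value at the initial states.

\begin{proposition}[Execution]\label{prop:exec}
Algorithm~\ref{alg:stage} is admissible and earns at least $(U_1-O(\alpha))\Lambda$.
\end{proposition}
\begin{proof}
First let the stages continue after jackpots, and count only the gains $G_i$ of successfully executed stages. By Lemma~\ref{lem:stage}, a stage retains a fraction $1-\xi$ of each arm's expected gain, and failure costs at most $\xi M^2$ of expected continuation. Backward induction gives $\E\sum_iG_i\ge(U_1-O(K\xi M^2))\Lambda$, and $K\xi M^2=\alpha$.

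If no other arm has a jackpot in this run, the algorithm makes all the counted plays and bonus plays of arm $i$. It therefore loses at most $\E\sum_{i\ne j}G_iI_j$. The run is a joint policy, and we may cut a failing stage before the total reaches $3T$ plays. Lemma~\ref{lem:credit} bounds the loss by $64\alpha\Lambda$.
\end{proof}

\section{Comparison with the optimal policy}\label{sec:compare}
It remains to show that $U_1\Lambda\ge\OPT(T,\delta)-O(\alpha\Lambda)$. We construct a joint policy, the \emph{controller}, which follows an optimal policy and obeys the local rules of the stage problem. It still coordinates arms within a stage. We show that it keeps the optimal reward and then remove that coordination. The controller is used only in the analysis.

\subsection{The controller}
Fix a deterministic optimal policy $\pi^*$ on the remaining arms, and call its plays \emph{requests}. The controller keeps a pointer into the run of $\pi^*$. In each stage it runs the next $\ell_0$ steps from the pointer. It places the $t$th of them at time $\lfloor(1+10\alpha)t\rfloor$ of the stage. Unread tape entries of closed or ended arms are simulated and remembered. A closing block uses separate samples, which $\pi^*$ never sees.

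A request for the $j$th play of an arm needs no action if the arm has had a jackpot. It also needs none if $j$ plays have been made, not counting bulk plays after admission. Otherwise it is served as follows.
\begin{itemize}
\item For an arm that started as a bulk arm, add a play to its action.
\item For an open arm, play the next block at the next permitted time. If this would exceed $m$ plays, close the arm instead.
\item For a closed arm, add a bulk play to an arm of highest level among those admitted in earlier stages that have cap left, if there is one.
\end{itemize}
When closing an arm, the controller advances that arm's clock to the end of the stage and so sees the result at once. Bulk actions are carried out last, each as one move. If the stage contains an \emph{event}, defined below, the pointer stays where it was. Otherwise it advances by $\ell_0$.

\paragraph{Sparse instances.}
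The controller runs $\pi^*$ as if the fast plays of the current stage all had outcome zero. An event is a nonzero outcome among them.

\paragraph{Dense instances.}
An event is an admission. Call the unplayed cap of an arm at admission its \emph{supply}. At the start of a stage, set every bar to the least level $\rho$ such that the admitted arms of level above $\rho$ have total supply less than $T$.

An open arm reads an outcome when $\pi^*$ needs it. If the arm's weight then exceeds $p$, an \emph{alarm} occurs and the arm is closed as part of the same move. Initial states may also have weight above $p$. While such arms remain, a \emph{preliminary} stage closes $R$ of them, or all if there are fewer, and does nothing else. These closings also count as alarms. After the preliminary stages, every open arm has weight at most $p$ between moves.

The controller does not react to an event within its stage. It draws a replacement result for that move, conditioned on no event, and continues with a fictitious copy of the arm. The copy is discarded at the end of the stage. Finally, the controller sums the conditional alarm probabilities of its real and fictitious moves. When this sum reaches $R$, it \emph{halts} its run of $\pi^*$ for the stage and leaves the pointer in place.

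\begin{lemma}[Timing and loads]\label{lem:timing}
Every outcome is available when the controller needs to read it. In a dense instance at most $B$ stages contain events. On every path of a stage, the expected loads of the real and fictitious moves sum to at most $1-7\alpha$ in each coordinate. A stage with at most $R^2$ real alarms makes at most $\ell$ plays.
\end{lemma}
\begin{proof}
An open arm's play is postponed by at most $\lfloor\alpha\delta_i\rfloor$, which the stretch by $1+10\alpha$ absorbs. No request is placed after time $(1-5\alpha)\ell$ of the stage. A slow outcome requested in stage $k$ is needed in stage $k+j$ only if $(j+1)\ell_0>\delta_i$. Since $\delta_i\ge\ell/\alpha$, this implies $j\ge1+\lceil\delta_i/\ell\rceil$.

Each admission adds supply at least $\gamma T/2$ above the bar. Thus the bar rises after at most $\lceil2/\gamma\rceil$ stages with events, and at bar $\rho_J$ there are none.

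The blocks of one window serve at most $(b+m')/(1+10\alpha)+2$ requests. Playing ahead adds at most $\beta T\le\alpha b/2$ plays, because a run of $\pi^*$ has at most $T$ requests. For the same reason, at most $2T/m$ arms close on reaching the limit $m$. The alarm probabilities sum to at most $R+1$. We have $1/(1+10\alpha)\le1-9\alpha$, and $(2T/m+R^2+1)m'+2\le\alpha b$ for small $\gamma'$. This proves the window bounds. The bounds for a whole stage follow in the same way from its $\ell_0$ requests.
\end{proof}

\subsection{The controller keeps the reward}
Say that the controller \emph{fails} if it halts before any event in a stage, if a stage reaches $R^2$ real alarms, or if more than $B$ stages contain events. A preliminary stage with $R$ closings and no event counts as a failure of the first kind.

\begin{lemma}[Failure]\label{lem:fail}
The controller fails with probability at most $\alpha^3$.
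\end{lemma}
\begin{proof}
Up to its first failure it makes at most $K\ell\le2T$ plays. In a sparse instance these have at most $4\Lambda_0/c$ nonzero outcomes in expectation. Markov's inequality and the choice of $B_0$ give the claim.

In a dense instance, a stage has at most $R+1$ real alarms in expectation, so it reaches $R^2$ with probability at most $2/R$. To bound halting, fix a stage. Let $\mathcal A$ be the set of its alarms up to and including the first event or failure, each identified with its local state. For $u\in\mathcal A$, let $\Gamma(u)$ be the largest expected future gain from $u$, excluding bulk plays. Let $\pi(u)$ be the probability, given $u$, that a fresh closing block has level above the bar; put $\pi(u)=0$ if the arm is not long. Given the quality, the law of that level does not depend on when the block is played. Hence
\[
p<\iota(u)\le2m/T+\Gamma(u)/\Lambda+(M+2)\pi(u).
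\]
A level above the bar gives an event or a jackpot, so $\E\sum_{\mathcal A}\pi(u)\le2$. Next consider the policy that only simulates these closings and really runs the local policies attaining $\Gamma(u)$. It makes at most $2T+2mR^2\le3T$ plays, so $\E\sum_{\mathcal A}\Gamma(u)\le4\Lambda$ by Lemma~\ref{lem:credit}. With $2m/T\le p/2$, we obtain $\E|\mathcal A|=O(M/p)$. The alarm probabilities over the same period have the same expected sum. The stage therefore halts before an event with probability $O(M/(pR))$. Sum over the $K$ stages and take $R$ large.
\end{proof}

\begin{proposition}[Retained reward]\label{prop:retain}
The controller's credit satisfies $\E\min\{W,M^2\Lambda\}\ge\OPT(T,\delta)-O(\alpha\Lambda)$.
\end{proposition}
\begin{proof}
Consider a variant that ends the current stage at its first failure. It then runs $\pi^*$ from the pointer at the same pace, with no further closings or repetitions. It serves requests for closed arms as before and plays other requests directly, reading outcomes when needed. The variant makes at most $3T$ plays. By Lemmas~\ref{lem:credit} and~\ref{lem:fail}, it suffices to show that its expected credit is at least $\OPT(T,\delta)-O(\alpha\Lambda)$.

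At most $B+2$ stages of the variant leave the pointer in place, so by \eqref{eq:time} it completes $\pi^*$. Stages that advance the pointer use no false outcome. Credits are functions of what is seen, so we may treat simulated entries as true tape entries. The completed run is then the true run of $\pi^*$. Let $N_i^*$ be its play counts.

Let $n_i$ count the plays and bonus plays of arm $i$, excluding bulk plays after admission. It is determined before any entry of that arm is simulated, so these plays have expected credit $\E\mu_in_i$. If a jackpot occurs in stage $k$, at most $(K-k+1)\ell_0\le H-k\ell$ steps of $\pi^*$ remain, and the bonus covers them. Consequently $D_i=(N_i^*-n_i)^+$ vanishes unless $i$ is a long arm closed without a jackpot. The sums below are over these arms. We must compare $\sum_i\mu_iD_i$ with the credit of the bulk plays of admitted arms.

\emph{Counting by level.} Fix a level $\rho>\rho_0$. We claim that the bulk plays at level at least $\rho$ number at least the sum of $D_i$ over arms of level at least $\rho$. Consider the last request for a closed arm at which no arm of level at least $\rho$ was available. If there is none, the claim is clear. At that request, all supply of level at least $\rho$ from earlier stages has been played. If this supply is at least $T$, we are done. Otherwise the bar has been below $\rho$ so far, and every closed arm of level at least $\rho$ was admitted. Requests of the completed run lie in stages without events. Those made so far for such arms therefore fit within the supply already played. Every later request is served at level at least $\rho$, which proves the claim.

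Summing over $\rho$, the total level of the bulk plays is at least $\sum_i\mathrm{level}(i)D_i-\rho_0T$, and $\rho_0T=\alpha\Lambda$.

\emph{Replacing levels by means.} Let $r_i\le\rho_J$ be the posterior mean at closing, which is the credit of each bulk play. Then
\[
\mu_i\le\mathrm{level}(i)+|\mu_i-\hat\mu_i|+|\hat\mu_i-r_i|,\qquad
r_i\ge\frac{\mathrm{level}(i)}{1+\alpha}-|\hat\mu_i-r_i|\quad\text{if $i$ is admitted}.
\]
At most $3T/m'$ long arms are closed, and their means have expected sum at most $4\Lambda/m'$ by Lemma~\ref{lem:credit}. Given the quality, $\hat\mu_i$ has mean $\mu_i$ and variance at most $\mu_i/m'$. By Cauchy--Schwarz,
\[
T\,\E\sum_i|\hat\mu_i-\mu_i|\le T\sqrt{12T\Lambda/m'^3}\le4\gamma'^{-3/2}\sqrt\Lambda\le\alpha\Lambda ,
\]
because $\Lambda>\Lambda_0$. Conditional Jensen gives the same bound with $r_i$ in place of $\mu_i$. No arm has more than $T$ requests or bulk plays. The expected loss is thus $O(\alpha\Lambda)$.
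\end{proof}

\subsection{Removing coordination within a stage}
The next lemma concerns the realized outcome of a coordinated policy. Its expectation alone would not suffice, because the continuation need not be concave.

\begin{lemma}[Small arms, proved in Appendix~\ref{app:sums}]\label{lem:small}
For all $d,Z,\zeta>0$ there is $p_0>0$ with the following property. Take independent finite decision processes. Each move pays a vector in $\Rp^d$ known at its start. From every history, under every local policy, a process's expected remaining payment has norm at most $p_0$. Let $X$ be the total payment of an adaptive interleaving that runs every process to its end. With probability at least $1-\zeta$, there are randomized local policies whose expected total payment $\bar X$ satisfies $\|\bar X\wedge Z-X\wedge Z\|_\infty\le\zeta$.
\end{lemma}

\begin{proposition}[Bounded coordination]\label{prop:upper}
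The controller's credit satisfies $\E\min\{W/\Lambda,M^2\}\le U_1+O(\alpha)$.
\end{proposition}
\begin{proof}
Fix stage $k$, the history before it and the states $s$. The \emph{script} $\omega$ of the stage is the sequence of moves and results, real or fictitious, on which the controller acts. It includes the chosen bulk actions but not their results. Let $w$ be the stage's credit divided by $\Lambda$. We show that, with probability at least $1-\xi/M^2$,
\begin{equation}\label{eq:step}
\min\{M^2,\ \E[w+U_{k+1}(s')\mid\omega]\}\le U_k(s)+O(\xi).
\end{equation}
Backward induction and concavity of truncation at $M^2$ then prove the proposition, since $K\xi\le\alpha$. In sparse instances and preliminary stages the controller just chooses a profile $a$ with $\chi(a)=1$. There we take $\omega=a$, and \eqref{eq:step} follows from Proposition~\ref{prop:value}(i).

For any other stage, generate the script first, drawing each result conditioned on no event. Then mark each move independently with its event probability $h\le p$. A real arm follows the script until its first marked move, whose result is instead drawn conditioned on an event. This has the controller's law. Given the script, the final states of all arms are independent.

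Regard each open arm, with results conditioned on no event, as a decision process. Alarms remain part of the reading moves, and a last move waits for the end of the stage. For a move, let $S$ be the product of $1-h$ over the arm's earlier moves. Take the functions $f_\nu$ that approximate $U_{k+1}$. Let the move pay $S$ times its real expected loads and $S$ times its credit over $\Lambda$. For each $\nu$, let it also pay
\[
S\,\E[(1-f_\nu(s_i'))\mathbf 1\{\text{event at this move}\}],
\qquad\text{or }S\,(1-f_\nu(s_i'))\text{ for the last move}.
\]
Let $x_{i\nu}\in[0,1]$ be the total of these last payments. Add a coordinate that pays the increments of $x_{i\nu}^2$.

Given the script, $\E[f_\nu(s_i')\mid\omega]=1-x_{i\nu}$, and the credit coordinate is the arm's conditional expected contribution to $w$. A local policy for this process defines an action: set the bar, and follow the policy until an event. That action's loads, normalized gain and $1-\E f_\nu(s_i')$ equal the expected payments. Every open state of the process has weight at most $p$. By Proposition~\ref{prop:value}(ii), the expected remaining payment has norm at most $C'p$, where $C'$ does not depend on $p$.

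Choose $Z\ge M^2$ large, then $\zeta\le\xi/M^2$ small, and then $p$ small. Apply Lemma~\ref{lem:small}. For all scripts outside a set of probability $\zeta$, it gives actions for the open arms. Together with the script's bulk actions they form a profile $a$. Its loads are at most $1-7\alpha+\zeta$ by Lemma~\ref{lem:timing}, so $\chi(a)\ge1-\zeta/\alpha$. After truncation at $Z$, the quantities $w(a)$ and $\E[w\mid\omega]$ differ by at most $\zeta$.

Let $\bar x_{i\nu}$ be the expected payments under $a$. We compare $\prod_i(1-x_{i\nu})$ with $\prod_i(1-\bar x_{i\nu})$. If $\sum_ix_{i\nu}\ge Z-1$, both are at most $e^{2-Z}$. Otherwise the two sums differ by at most $\zeta$. By \eqref{eq:moment}, the expected squares under $a$ then sum to at most $2C'pZ$. Hence $\sum_i\bar x_{i\nu}^2$ and $\sum_ix_{i\nu}^2$ are both at most $2C'pZ+\zeta$. Since $|\prod_i(1-y_i)-e^{-\sum_iy_i}|\le\sum_iy_i^2$ for $y_i\in[0,1]$, the products differ by at most $3\zeta+4C'pZ$.

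The bulk arms contribute the same factors on both sides. By Proposition~\ref{prop:value}(ii) and the choice of constants, the left side of \eqref{eq:step} is at most $Q_k(s,a)+O(\xi)$. Part (i) of that proposition completes the proof.
\end{proof}

\subsection{The approximation guarantee}
\begin{lemma}[Exchanging the slacks, proved in Appendix~\ref{app:slack}]\label{lem:slack}
Let $1/\varepsilon\ge4$ be an integer and define $\delta^+$ as in Theorem~\ref{thm:main}. There is $\kappa>0$, depending only on $\varepsilon$, such that for large $T$,
$\OPT(\lfloor(1-\kappa)T\rfloor,\delta)\ge(1-5\varepsilon)\OPT(T,\delta^+)$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For each interval $(\gamma',\gamma]$, Proposition~\ref{prop:exec} gives a policy with a computable lower bound $(U_1-O(\alpha))\Lambda$ on its reward. For one interval, Propositions~\ref{prop:retain} and~\ref{prop:upper} show that this bound is at least $\OPT(T,\delta)-O(\alpha\Lambda)$. Lemma~\ref{lem:scale} gives another policy, with bound $\varepsilon^2\Lambda/16$. Use the policy with the largest bound. Either $\varepsilon^2\Lambda/16\ge\OPT(T,\delta)$, or the loss is $O(\alpha/\varepsilon^2)\OPT(T,\delta)$. Taking $M$ to be a large multiple of $\varepsilon^{-3}$ and rescaling $\varepsilon$ proves (i).

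For (ii), apply Lemma~\ref{lem:slack} with a parameter at most $\varepsilon/10$. Then apply (i) at horizon $\lfloor(1-\kappa)T\rfloor$ with accuracy $\min\{\kappa,\varepsilon/2\}$, cutting the caps to that horizon.

For (iii), the dense case does not use $c$, and in the sparse case the optimum is at most $\Lambda_0$. This gives the additive constant. Stopping the policy of (i) at step $T$ loses at most $\varepsilon T$ more. The constant is at most $\varepsilon T$ for large $T$, and bounded $T$ is solved exactly. Rescale $\varepsilon$.
\end{proof}

In the meta-bandit of \cite{Guha}, each of $N$ episodes draws fresh qualities from unknown recurring priors. Let $V_{\rm prior}$ be the optimal expected total reward when these priors are revealed.

\begin{corollary}[Stationary meta-bandits]\label{cor:meta}
Assume stationary independent arms, finite alphabets, a bounded report lag across episodes and nonbinding budgets. For arbitrary delays, posterior sampling over the recurring priors, with one polynomial-time plan per episode, earns at least $V_{\rm prior}-\varepsilon TN-O(\sqrt N)$. Here the hidden constant depends on the parameters other than $N$.
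\end{corollary}
\begin{proof}
Under these assumptions, \cite[Lemma~D.1]{Guha} shows the following for every randomized map from priors to admissible episode policies. Posterior sampling with that map earns at least $N$ times the map's expected episode reward under the true priors, less $O(\sqrt N)$. Use the map of Theorem~\ref{thm:main}(iii).
\end{proof}

\appendix
\section{Proofs for sums of vectors}\label{app:sums}
\begin{proof}[Proof of Lemma~\ref{lem:menu}]
Choose $Z\ge2$ and $\zeta\in(0,1)$ so that $|G(x)-G(x')|\le\eta$ whenever $|x\wedge Z-x'\wedge Z|\le7\zeta$. Put $\tau_j=(\zeta/(dZ))^j$. Let $Y$ be a grid in $[-1,1]^d$ that includes the corners and has mesh at most $\zeta/(4dZ)$.

\emph{The summary.} For each set $S$ of coordinates and each integer $0\le j\le dZ/\zeta$, put
\[
A^S=\{x\in[0,Z]^d:\ \text{for some }a\in A,\ x=a\text{ off }S\text{ and }x\le a\text{ on }S\}.
\]
Call $x$ \emph{small} if $|x|\le\tau_{j+1}$. Use a grid to divide the other points of $[0,Z]^d$ into cells of diameter at most $\tau_{j+2}$. The \emph{type} of $A$ records which cells $A^S$ meets and whether it has a small point. If it has none, call $A$ \emph{forced}. For each $(S,j)$, let $\phi(A)$ contain:
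\begin{itemize}
\item an indicator for each type, except the type that has a small point and meets no cell;
\item for each $y\in Y$, the positive and negative parts of $\max\{\langle y,x\rangle:x\in A^S\text{ small}\}$, taken as zero if $A$ is forced.
\end{itemize}
These can be computed by LPs of constant size, since $A^S$ is a union of boxes. An indicator is nonzero only if $A$ has a point that is not small. Thus $|\phi(A)|\le C\max_{x\in A}|x|$.

\emph{Close summaries give close maxima.} Take a sufficiently large constant $Z'$. Suppose that the summed summaries of two families $(A_i)$ and $(A_i')$, truncated at $Z'$, differ by at most $\zeta/4$ in every coordinate. Take an optimal selection from the first family, and let $S$ be the coordinates where its sum is at least $Z$. Scaling these coordinates down gives $x_i\in A_i^S$ whose sum $x$ is the truncated sum. Since $\sum_i|x_i|\le dZ$, there is a $j$ for which the points with $\tau_{j+1}<|x_i|\le\tau_j$ have total norm at most $\zeta$. Replace each of these by a small point if its set is not forced. The sum changes by at most $2\zeta$.

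There are at most $dZ/\tau_{j+1}$ sets that still select a point in a cell. They include all forced sets and at most $dZ/\tau_j$ others. Type counts are integers, so the families have equal counts up to $Z'$. We can therefore match these sets to distinct sets of the same types in the second family, covering all its forced sets. Choose points in the same cells there. The error is at most $\zeta$.

Choose a small point in every unforced set of the first family, keeping those already selected, and call their sum $z$. The added points have total norm at most $\zeta$, so $|z|\le2dZ$. Let $h$ and $h'$ be the support functions of the sums of the small parts in the two families. For $y\in Y$, the negative parts in $h(y)$ sum to at most $|z|$. Since $Z'$ is large, closeness of the summaries gives
\[
h'(y)\ge\min\{h(y),Z'-|z|\}-\zeta/2\ge\langle y,z\rangle-\zeta/2 .
\]
All points are nonnegative, so $h'$ is nondecreasing. Rounding down to the grid gives $h'(y)\ge\langle y,z\rangle-\zeta$ for all $y\in[-1,1]^d$. By separation, $z$ is within $\zeta$ of the convex hull of the second family's sum of small parts.

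The Shapley--Folkman lemma \cite{Starr} writes a point of this hull as a sum of one point from the hull of each part, with all but $d$ of them in the parts themselves. Replacing those $d$ costs at most $2d\tau_{j+1}\le\zeta$. Deleting the small points of the matched sets costs at most $\zeta$. We obtain $x_i'\in(A_i')^S$ with $|\sum_ix_i'-x|\le7\zeta$. Lifting to the sets $A_i'$ increases only coordinates in $S$, where $x$ equals $Z$. The second maximum is therefore at least the first minus $\eta$. The reverse bound is symmetric.

\emph{The function.} Define $F(v)$ as the infimum, over all families, of the family's maximum plus $8\|G\|_\infty/\zeta$ times the sup-distance between $v\wedge Z'$ and its truncated summary. This function is continuous and has the required accuracy.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:small}]
Let $\mathcal C\subset\Rp^d$ be the compact convex set of expected totals of randomized local policies. Its support function $h$ is nondecreasing. Put $t=p_0^{-1/2}$ and $\kappa=2\sqrt{p_0}$. For $y\in[-1,1]^d$, let $y^{\rm abs}$ be its coordinatewise absolute value. If $X_i$ is the payment of process $i$ under a local policy, \eqref{eq:moment} gives
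\[
\E e^{t\langle y,X_i\rangle}
\le1+t\langle y,\E X_i\rangle+\sum_{k\ge2}t^kp_0^{k-1}\langle y^{\rm abs},\E X_i\rangle
\le e^{t\langle y+\kappa y^{\rm abs},\E X_i\rangle}.
\]
Under any interleaving, the product over $i$ of the best conditional expectations of $e^{t\langle y,X_i\rangle}$ is a supermartingale. Thus, except with probability $e^{-t\zeta/4}$,
\begin{equation}\label{eq:support}
\langle y,X\rangle\le h(y+\kappa y^{\rm abs})+\zeta/4 .
\end{equation}
Fix a grid through $0$ of mesh $\lambda<\min\{1/6,\zeta/(12dZ)\}$. For small $p_0$ we have $\kappa\le\lambda$, and \eqref{eq:support} holds at all grid points of $[-1,1]^d$ with probability at least $1-\zeta$.

Assume this, put $x=X\wedge Z$, and let $S$ be the coordinates with $X_j\ge Z$. Suppose that no point of $\mathcal C$ is within $\zeta$ of $x$ off $S$ and at least $Z-\zeta$ on $S$. Separation gives $y'$ with $\|y'\|_\infty=1/2$, nonnegative on $S$, such that $h(y')\le\langle y',x\rangle-\zeta/2$. Choose a grid point $y\ge y'-3\lambda$, nonnegative on $S$, with $y+\kappa y^{\rm abs}\le y'$. Then
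\[
\langle y,X\rangle\ge\langle y,x\rangle\ge h(y')+\zeta/2-3\lambda dZ>h(y+\kappa y^{\rm abs})+\zeta/4 ,
\]
contradicting \eqref{eq:support}.
\end{proof}

\section{Proof of the exchange between slacks}\label{app:slack}
\begin{proof}[Proof of Lemma~\ref{lem:slack}]
Run an optimal policy for $(T,\delta^+)$. The \emph{index} of a play is its position on its tape. Among the disjoint ranges $(\varepsilon^{4j+4}T,\varepsilon^{4j}T]$, $1\le j\le1/\varepsilon$, choose one whose indices carry at most a fraction $\varepsilon$ of the reward. Write it as $(\varepsilon^3\lambda,\lambda/\varepsilon]$, and call the last $\lceil\lambda\rceil$ steps \emph{late}.

Simulate every late play of index above $\varepsilon^3\lambda$. Those of index above $\lambda/\varepsilon$ are at most a fraction $2\varepsilon$ of their own arm's plays. At most a fraction $3\varepsilon$ of the reward is therefore lost. Also simulate each arm entirely, independently with probability $\varepsilon$. Once an arm is simulated it stays simulated, so the law of the run is unchanged. The run is independent of these coins.

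Call a step \emph{idle} if it has no real play. Given the run, the number of idle late steps has mean at least $\varepsilon\lambda$ and variance at most $\varepsilon^3\lambda$ times its mean. It is thus at least $\varepsilon\lambda/2$ with probability at least $1-4\varepsilon^2$.

Skip every $(1/\varepsilon+1)$th idle step. Of any $x$ consecutive steps, at least $\lfloor x/(1+\varepsilon)\rfloor$ are kept. The $\delta_i^+-1$ steps between a play and the first use of its outcome therefore leave at least $\delta_i-1$, and the policy respects the delays $\delta$. With conditional probability at least $1-4\varepsilon^2$ it saves at least $\lfloor\varepsilon^2\lambda/4\rfloor$ steps. This is at least $\lceil\kappa T\rceil$ for $\kappa=\varepsilon^{4/\varepsilon+3}/5$ and large $T$. Stopping at $\lfloor(1-\kappa)T\rfloor$ retains at least a fraction $(1-3\varepsilon)(1-\varepsilon-4\varepsilon^2)\ge1-5\varepsilon$ of the reward.
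\end{proof}

\end{document}
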